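\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\newcommand{\pe}{\mathrel{{+}{=}}}
\newcommand{\Mul}{\mathrm{Mul}}
\newcommand{\Conv}{\mathrm{Conv}}
\newcommand{\Primes}{\mathcal{P}}
\newcommand{\Add}{\textsc{Add}}
\newcommand{\ForTerms}[2]{\State\textbf{for} each term #1 \textbf{do} #2}
\algrenewcommand\algorithmicensure{\textbf{Result:}}
\algnewcommand\ReadOnly{\item[\textbf{Read-only:}]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

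\title{Subquadratic polynomial multiplication\\
with three ring registers and write-only accumulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast in-place algorithms for $C\pe AB$ do not allocate memory, but they
borrow it: a constant fraction of their inputs or of their output serves as
work space. We ask whether this is necessary. Call an algorithm
\emph{blind} if it never writes to its inputs and never reads its output,
to which it can only add values.

We prove that, over every ring, the product of two polynomials with $n$
coefficients can be accumulated blindly in $\bigO{n^{1.99}}$ operations,
with three ring registers and $\bigO{\log n}$ bits of pointers. The
algorithm is deterministic and uniform. Its hidden constants are
astronomically large. Matrix multiplication behaves differently: over an
infinite field, every blind algebraic algorithm with $S$ field registers
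needs at least $n^3/S$ operations to multiply $n\times n$ matrices. In this
model, a constant number of registers therefore suffices to improve the
schoolbook exponent for polynomials, and does not suffice for matrices.

The upper bound comes from an arithmetic formula of size
$\bigO{n^{2-1/96}}$ for the form $\sum a_ib_jc_{i+j}$, built from small
Kakeya-type sets in several characteristics at once. This formula also
gives depth-two circuits with arbitrary gates and $\bigO{n^{1.99}}$ wires
for convolution. It further allows one to count the solutions of $x+y=z$ in
three sets, given as read-only bit vectors of length $n$, in deterministic
time $\bigO{n^{1.99}}$ with $\bigO{\log n}$ bits of work space.
\end{abstract}

\tableofcontents

\section{Introduction}

The classical subquadratic algorithms for polynomial multiplication, from
Karatsuba's~\cite{Kar} to Cantor and Kaltofen's~\cite{CK}, keep a linear
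number of intermediate values. The schoolbook method keeps two. Abrahamson
showed that some trade-off is unavoidable when each output is written only
once: over a fixed finite field, computing a length-$n$ convolution in time
$T$ with $S$ bits of memory requires $TS=\Omega(n^2)$~\cite{Abr}.

In-place algorithms escape this bound by giving the machine more
permissions. Those of~\cite{Roche,HR,GGR} compute inside the output array.
Dumas and Grenet~\cite{DG} treat the accumulation $C\pe AB$, for
polynomials and for matrices, by computing inside both the inputs and the
output, and restoring the inputs at the end. Morrison Orozco, Sheffield and
Williams~\cite{MSW} obtain fast products with a separate catalytic memory.
All these fast algorithms still write to, and read back from, at least a
linear number of cells. Dumas and Grenet motivate their work by asking
whether speed always requires space. Once borrowed space is counted, these
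results leave that question open.

We answer it for algorithms that keep the accumulation and give up the
borrowing. The inputs are read-only, and the only instruction that involves
the output is $c_z\pe r$, for a register $r$. Nothing can then be stored in
either of them for later use. We call such algorithms \emph{blind}. The
lower bounds for write-once outputs extend to outputs that are updated in a
constant number of sequential passes~\cite{MSW}, and the usual fast
multiplication formulae all have quadratic cost when evaluated blindly
(Section~\ref{ssec:classical}). One might thus expect a quadratic barrier.
There is none for polynomials, while there is a cubic one for matrices:

\begin{itemize}
\item Over every ring, there is a blind algorithm for the product of two
  polynomials of size $n$ that runs in time $\bigO{n^{1.99}}$ with three
  ring registers and a constant number of pointers
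  (Theorem~\ref{thm:main}). The hidden constants are far too large for any
  practical use.
\item The form $\sum_{i,j<n}a_ib_jc_{i+j}$ has an arithmetic formula of
  depth five and size $\bigO{n^{2-1/96}}$, with integer coefficients
  (Theorem~\ref{thm:formula}).
\item This has consequences in models without accumulation. The solutions
  of $x+y=z$ in sets given as bit vectors of length $n$ can be counted in
  deterministic time $\bigO{n^{1.99}}$ and logarithmic space
  (Corollary~\ref{cor:count}). Convolution has depth-two circuits with
  arbitrary gates and $\bigO{n^{1.99}}$ wires (Corollary~\ref{cor:depth}).
\item Over an infinite field, a blind algebraic algorithm with $S$ field
  registers needs $n^3/S$ operations for the product of $n\times n$
  matrices and $\Omega(n^{3/2}/S)$ operations for the product of size-$n$
  polynomials, even with divisions and zero tests
  (Theorem~\ref{thm:lower}).
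\end{itemize}
We know of no earlier bound $\bigO{n^{2-\epsilon}}$, with $\epsilon>0$, for
any of the problems in the first three items.

The closest techniques concern fixed linear maps. Alman and
Williams~\cite{AW}, and Dvir and Liu~\cite{DL}, write Fourier matrices as
sums of a sparse and a low-rank matrix. Small low-depth linear circuits for
Kronecker powers are obtained by expanding a decomposition of the base
matrix and balancing the resulting terms~\cite{JS,Alman,AGP}. We use both
ideas. In those works the matrix is known in advance and the coefficients
of its decomposition are free. For a product they depend on an input, and a
blind algorithm has nowhere to keep them. Our main step is to perturb each
of the three arguments of a convolution on a small set of positions, so
that its Fourier coefficients become short linear forms. The perturbations
are then cancelled by three schoolbook products, each with a different
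outer loop. The small sets are a variant of the quadratic construction of
Kakeya sets over finite fields~\cite{MT,SS}. Our lower bounds adapt the
counting method of Ne\v{c}iporuk and Kalorkoti~\cite{Nec,Kal}. They
parallel the depth-two lower bounds of Cherukhin for
convolution~\cite{Che} and of Jukna for matrix multiplication~\cite{Juk}.

After fixing the model and notations below, we show in
Section~\ref{sec:nested} how to evaluate a class of nested formulae with
three registers. Section~\ref{sec:poly} constructs a small nested formula
for polynomial multiplication, and Section~\ref{sec:appl} derives its
consequences. The lower bounds are in Section~\ref{sec:lower}.

\subsection{Computational model}\label{ssec:model}

We use the algebraic RAM of~\cite{GGR,DG}, with fewer permissions. The
inputs $a,b$ and the output $c$ are arrays over a ring $\D$, which need not
be commutative. The machine has \emph{algebraic registers}, initially zero,
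each holding one element of $\D$. It also has \emph{pointer registers},
each holding an integer of $\bigO{\log n}$ bits. A \emph{blind} algorithm
uses only the following instructions:
\begin{itemize}
\item \emph{loads} $r\gets a_x$ and $r\gets b_y$ into an algebraic register;
\item zeroing, copy, negation, addition and multiplication on algebraic
  registers;
\item \emph{updates} $c_z\pe r$;
\item integer arithmetic, comparisons and branching on pointer registers.
\end{itemize}
Time is the total number of instructions. Charging pointer operations at
their bit cost would multiply our upper bounds by a polylogarithmic factor,
and Theorem~\ref{thm:main} would keep the exponent $1.99$. The pointers
never depend on the entries of the inputs, so all that the machine
remembers about them is in its algebraic registers.

\subsection{Notations}

A polynomial of \emph{size} $n$ has degree less than $n$. A bilinear map
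with coordinates $f_z(a,b)$ is identified with the trilinear form
$\sum_zf_z(a,b)\,c_z$, where the variable $c_z$ names an output cell.
Polynomial multiplication, and convolution in a finite abelian group $G$,
correspond to
\[
\Mul_n=\sum_{0\le i,j<n}a_ib_jc_{i+j},
\qquad
\Conv_G=\sum_{\substack{x,y,z\in G\\x+y+z=0}}a_xb_yc_z .
\]
The tensor product $U\otimes U'$ of two trilinear forms has its variables
indexed by pairs. Its coefficient of $a_{(x,x')}b_{(y,y')}c_{(z,z')}$ is
that of $a_xb_yc_z$ in $U$ times that of $a_{x'}b_{y'}c_{z'}$ in $U'$. The
tensor product of linear forms is defined likewise. In particular,
$\Conv_{G\times H}=\Conv_G\otimes\Conv_H$.

\subsection{Classical algorithms}\label{ssec:classical}

The schoolbook loop $c_{i+j}\pe a_ib_j$ is blind and needs two algebraic
registers. So is the cubic matrix product. More generally, a bilinear
formula
\begin{equation}\label{eq:flat}
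\sum_{t}\alpha_t(a)\,\beta_t(b)\,\mu_t(c),
\end{equation}
where $\alpha_t,\beta_t,\mu_t$ are linear forms, can be evaluated blindly
one product at a time. The cost is governed by the number of non-zero
coefficients of these forms, as for the generic in-place algorithm
of~\cite{DG}. That algorithm becomes fast when applied recursively to
blocks, but a blind algorithm with few registers cannot hold a block. If
Karatsuba's recursion is unrolled instead, for $n=2^k$, the forms
$\alpha_t$ have $4^k=n^2$ non-zero coefficients in total. A Fourier formula
has at least $n$ dense forms. Proposition~\ref{prop:three} below shows that
no formula of the shape~\eqref{eq:flat} does better.

\section{Blind accumulation of nested formulae}\label{sec:nested}

A register can hold a linear form in $a$, or in $b$, while it is used in
many products. It can also collect many products before their sum is
distributed over the output. These three kinds of reuse are symmetric when
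written as trilinear forms.

We present a linear form $\ell$ as a non-empty list of \emph{terms}, each
being a coefficient times a variable. Zero coefficients and repeated
variables are allowed. We write $|\ell|$ for the length of the list.

\begin{definition}\label{def:nest}
An \emph{$a$-nest}, a \emph{$b$-nest} and a \emph{$c$-nest} are
expressions of the respective shapes
\[
\sum_{i\in I}\ell_i(a)\sum_{j\in J_i}u_{ij}(b)v_{ij}(c),\quad
\sum_{i\in I}\ell_i(b)\sum_{j\in J_i}u_{ij}(a)v_{ij}(c),\quad
\sum_{i\in I}\ell_i(c)\sum_{j\in J_i}u_{ij}(a)v_{ij}(b),
\]
where $\ell_i,u_{ij},v_{ij}$ are linear forms and the index sets are
non-empty. The \emph{weight} of a nest is
\[
\max\Bigl\{\sum_i|\ell_i|,\ \sum_{i,j}|u_{ij}|,\ \sum_{i,j}|v_{ij}|\Bigr\}.
\]
A \emph{nested formula} is a sum of nests, possibly of different kinds. Its
weight is the sum of their weights.
\end{definition}

A nested formula of weight $w$ is an arithmetic formula of depth five with
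at most $3w$ occurrences of variables. Expression~\eqref{eq:flat} can be
read as a nest of any of the three kinds, in which each $J_i$ is a
singleton.

A family of nested formulae, indexed by $n$, is \emph{explicit} if two
conditions hold. First, its coefficients are integers of $\bigO{\log n}$
bits. Second, each of its lists can be traversed with $\bigO{1}$ pointers
and $\bigO{\log n}$ instructions per element. These lists are the nests
with their kinds, the sets $I$ and $J_i$, and the terms of each form.

Algorithm~\ref{alg:nest} evaluates such a formula. It uses a routine
$\Add(d,\lambda)$, where $\lambda\in\Z$ and $d$ is $r_1$, $r_2$ or an
output cell. This routine performs $d\pe\lambda r_3$ and destroys $r_3$. It
first negates $r_3$ if $\lambda<0$. Then, for each bit of $|\lambda|$
starting from the lowest, it performs $d\pe r_3$ if the bit is set, and
doubles $r_3$.

\begin{algorithm}[ht]
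\caption{Blind accumulation of a nested formula.}\label{alg:nest}
\begin{algorithmic}[1]
\Require Arrays $a,b,c$ over $\D$; a nested formula over $\Z$ for
  $\sum_zf_z(a,b)c_z$.
\ReadOnly $a$, $b$.
\Ensure $c_z\pe f_z(a,b)$ for all $z$.
\For{each nest, and each $i\in I$}
  \State $r_1\gets0$
  \If{it is an $a$-nest}
    \ForTerms{$\lambda a_x$ of $\ell_i$}{$r_3\gets a_x$; $\Add(r_1,\lambda)$}
    \For{$j\in J_i$}
      \State $r_2\gets0$
      \ForTerms{$\lambda b_y$ of $u_{ij}$}{$r_3\gets b_y$; $\Add(r_2,\lambda)$}
      \ForTerms{$\lambda c_z$ of $v_{ij}$}{$r_3\gets r_1r_2$; $\Add(c_z,\lambda)$}
    \EndFor
  \ElsIf{it is a $b$-nest}
    \State Do the same with $a$ and $b$ exchanged, and with $r_2r_1$ for $r_1r_2$
  \Else
    \For{$j\in J_i$}
      \State $r_2\gets0$
      \ForTerms{$\lambda a_x$ of $u_{ij}$}{$r_3\gets a_x$; $\Add(r_2,\lambda)$}
      \ForTerms{$\lambda b_y$ of $v_{ij}$}{$r_3\gets b_y$; $r_3\gets r_2r_3$; $\Add(r_1,\lambda)$}
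    \EndFor
    \ForTerms{$\lambda c_z$ of $\ell_i$}{$r_3\gets r_1$; $\Add(c_z,\lambda)$}
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:eval}
Algorithm~\ref{alg:nest} is correct over every ring, is blind, and uses
three algebraic registers. On an explicit family of weight $w$, it uses
$\bigO{1}$ pointers and runs in time $\bigO{w\log n}$.
\end{theorem}
\begin{proof}
For each nest, the total added to the cell $c_z$ is the coefficient of the
variable $c_z$ in that nest. Every multiplication has an integer
combination of entries of $a$ on the left and one of entries of $b$ on the
right. By distributivity, the identity over $\Z$ between the formula and
$\sum_z f_zc_z$ therefore gives the correct result in $\D$.

The loops are nested to a constant depth, so $\bigO{1}$ pointers suffice.
Each of the at most $3w$ terms is processed once, in time $\bigO{\log n}$.
Since no list is empty, the enclosing loops have $\bigO{w}$ iterations in
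total.
\end{proof}

A subquadratic formula must use all three kinds of nests.

\begin{proposition}\label{prop:three}
Let $o\in\{a,b,c\}$. Over a field, a nested formula for $\Mul_n$ that
contains no $o$-nest has weight at least $n^2$.
\end{proposition}
\begin{proof}
Fix a variable $g$ of the array $o$. Its coefficient in $\Mul_n$ is a
bilinear form whose monomials have pairwise disjoint variables. The rank of
this form is thus its number of monomials. In the formula, each term that
contains $g$ belongs to some $u_{ij}$ or $v_{ij}$, and contributes a form
of rank at most one to that coefficient. Summing over $g$, the variables of
$o$ occur in at least $n^2$ terms.
\end{proof}

\section{Subquadratic blind polynomial multiplication}\label{sec:poly}

We first save a constant factor on a convolution of constant size. Tensor
products turn this into a polynomial saving, and the use of many primes
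makes the saving large enough to survive the passage from groups to
polynomials. Complex roots of unity appear in the construction and are
removed at the end.

\subsection{Spreading the coefficients along lines}

Let $G=\F_p^k$, let $N=p^k$, and let $\omega\in\mathbb{C}$ be a primitive
$p$th root of unity. The orthogonality of characters gives
\begin{equation}\label{eq:fourier}
N\,\Conv_G(a,b,c)=\sum_{\xi\in G}\hat a_\xi\,\hat b_\xi\,\hat c_\xi,
\qquad\text{where }\hat a_\xi=\sum_{x\in G}\omega^{\xi\cdot x}a_x .
\end{equation}
Each $a_x$ occurs in all $N$ Fourier coefficients. If we copy $a_x$ to
every point of a line through $x$, it occurs in only $N/p$ of them. The
copies change the result, but they are cheap to cancel if they all fall in
one small set.

\begin{example}
For $p=2$, use the line $\{x,0\}$. This replaces $a$ by the vector $a'$
with $a'_0=a_0+\sum_xa_x$ and $a'_x=a_x$ for $x\ne0$. Then
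$\widehat{a'}_\xi=2\sum_{x:\,\xi\cdot x=0}a_x$ has only $N/2$ terms for
$\xi\neq0$. The error
\[
\Conv_G(a',b,c)-\Conv_G(a,b,c)=\Bigl(\sum_xa_x\Bigr)\sum_yb_yc_{-y}
\]
is an $a$-nest of weight $N$.
\end{example}

From now on $p$ is odd. For $x\in G$, let $x^{(2)}=(x_1^2,\dots,x_k^2)$. We
use the line through $x$ with direction $x^{(2)}$. Define two linear maps
with integer coefficients, and a subset of $G$, by
\begin{gather*}
(\Lambda a)_y=\sum_{\substack{x\in G,\ t\in\F_p\\x+tx^{(2)}=y}}a_x,
\qquad
(\Delta a)_y=-\sum_{\substack{x\in G,\ t\in\F_p^*\\x+tx^{(2)}=y}}a_x,\\
W=\{x+tx^{(2)}:x\in G,\ t\in\F_p^*\}.
\end{gather*}
Then $a=\Lambda a+\Delta a$, and $\Delta a$ vanishes outside $W$. The lists
$(\Lambda a)_y$, for $y\in G$, are non-empty and have $pN$ terms in total.
The lists $(\Delta a)_y$, for $y\in W$, are non-empty and have $(p-1)N$
terms in total.

\begin{lemma}\label{lem:lines}
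We have $|W|\le(p-1)\bigl(\frac{p+1}{2}\bigr)^k$. Moreover,
\begin{equation}\label{eq:sparse}
\widehat{\Lambda a}_\xi=p\sum_{x:\ \xi\cdot x^{(2)}=0}\omega^{\xi\cdot x}a_x
\qquad(\xi\in G).
\end{equation}
These $N$ lists are non-empty and have at most $N^2/p+N$ terms in total.
\end{lemma}
\begin{proof}
For fixed $t\ne0$, the map
$s\mapsto s+ts^2=t\bigl(s+\frac1{2t}\bigr)^2-\frac1{4t}$ takes $(p+1)/2$
values on $\F_p$. Applying this to each coordinate, and summing over $t$,
bounds $|W|$.

The coefficient of $a_x$ in $\widehat{\Lambda a}_\xi$ is
$\omega^{\xi\cdot x}\sum_{t\in\F_p}\omega^{t\,\xi\cdot x^{(2)}}$, which
gives~\eqref{eq:sparse}. The index $x=0$ occurs for every $\xi$. If
$x\ne0$, then $x^{(2)}\ne0$, and $x$ occurs for exactly $N/p$ values of
$\xi$.
\end{proof}

Splitting $a$, then $b$, then $c$, we obtain
$N\,\Conv_G=U_0+U_a+U_b+U_c$, where
\begin{equation}\label{eq:split}
\begin{aligned}
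U_0&=N\,\Conv_G(\Lambda a,\Lambda b,\Lambda c),&\qquad
U_a&=N\,\Conv_G(\Delta a,b,c),\\
U_b&=N\,\Conv_G(\Lambda a,\Delta b,c),&
U_c&=N\,\Conv_G(\Lambda a,\Lambda b,\Delta c).
\end{aligned}
\end{equation}
We need a nest of each kind for each of these four forms. Set
\[
\sigma_p=\frac1p+\frac1{p^k},
\qquad
\delta_p=p^2\Bigl(\frac{p+1}{2p}\Bigr)^k .
\]

\begin{lemma}\label{lem:block}
For each $o\in\{a,b,c\}$, the forms of~\eqref{eq:split} have $o$-nests over
$\Z[\omega]$ of weight at most
\[
\sigma_pN^2\ \text{ for }U_0,\qquad
\delta_pN^2\ \text{ for }U_o,\qquad
N^2\ \text{ for each of the two others.}
\]
\end{lemma}
\begin{proof}
Apply~\eqref{eq:fourier} to the arguments displayed in~\eqref{eq:split}.
This writes each of the four forms as a sum of $N$ products of three linear
forms in $N$ variables. Such a sum is a nest of any kind, of weight at most
$N^2$. For $U_0$, all the linear forms are given by~\eqref{eq:sparse}, so
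the weight is at most $\sigma_pN^2$.

For $U_o$ we use the schoolbook formula, with its outer sum restricted to
$W$:
\begin{align*}
U_a&=\sum_{x\in W}N(\Delta a)_x\sum_{y\in G}b_y\,c_{-x-y},\\
U_b&=\sum_{y\in W}N(\Delta b)_y\sum_{x\in G}(\Lambda a)_x\,c_{-x-y},\\
U_c&=\sum_{z\in W}N(\Delta c)_z\sum_{x\in G}(\Lambda a)_x\,(\Lambda b)_{-x-z}.
\end{align*}
The outer forms have $(p-1)N$ terms in total. For a fixed outer index, each
of the two inner factors runs once through all the coordinates of its
vector, which makes at most $pN$ terms. The weight is thus at most
$pN|W|$, and $pN|W|\le\delta_pN^2$ by Lemma~\ref{lem:lines}.
\end{proof}

\subsection{Tensor products of nests}

The tensor product of two $o$-nests is the $o$-nest
\begin{equation}\label{eq:tensor}
\sum_{(i,i')\in I\times I'}(\ell_i\otimes\ell'_{i'})
\sum_{(j,j')\in J_i\times J'_{i'}}
(u_{ij}\otimes u'_{i'j'})\,(v_{ij}\otimes v'_{i'j'}).
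\end{equation}
Each of the three sums in Definition~\ref{def:nest} is multiplicative, so
the weight of~\eqref{eq:tensor} is at most the product of the two weights.
There is no such rule for nests of different kinds. We therefore expand a
tensor product of the identities~\eqref{eq:split} completely, and choose
one kind of nest for each summand.

\begin{proposition}\label{prop:group}
Let $\Primes$ be a finite set of odd primes with product $m$, and let
$\zeta\in\mathbb{C}$ be a primitive $m$th root of unity. Let $k,K\ge1$ and
$G=(\Z/m\Z)^{kK}$. Then $|G|\,\Conv_G$ has a nested formula over
$\Z[\zeta]$ of weight at most
\[
|G|^2\prod_{p\in\Primes}\bigl(\sigma_p+3\delta_p^{1/3}\bigr)^K .
\]
\end{proposition}
\begin{proof}
By the Chinese remainder theorem, $G$ is the product of one copy of
$\F_p^k$ for each pair $(p,s)\in\Primes\times\{1,\dots,K\}$. Write
$U_{p,e}$, for $e\in\{0,a,b,c\}$, for the forms~\eqref{eq:split} attached
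to $p$. Let $w_o(p,e)$ be the weight of the $o$-nest for $U_{p,e}$ given by
Lemma~\ref{lem:block}, with $\omega=\zeta^{m/p}$. A \emph{pattern} $\tau$
is a map from the pairs $(p,s)$ to $\{0,a,b,c\}$. Then
\[
|G|\,\Conv_G=\sum_\tau U_\tau,
\qquad\text{where }U_\tau=\bigotimes_{(p,s)}U_{p,\tau(p,s)} .
\]
For each $o$, \eqref{eq:tensor} gives an $o$-nest for $U_\tau$ of weight at
most $w_o(\tau)=\prod_{(p,s)}w_o(p,\tau(p,s))$. We choose the first $o$
that minimizes $w_o(\tau)$.

Let $\rho(p,0)=\sigma_p$, and $\rho(p,e)=\delta_p^{1/3}$ for $e\ne0$. By
Lemma~\ref{lem:block}, the geometric mean of $w_a(p,e)$, $w_b(p,e)$ and
$w_c(p,e)$ is at most $p^{2k}\rho(p,e)$. Hence
\[
\min_ow_o(\tau)\le\bigl(w_a(\tau)w_b(\tau)w_c(\tau)\bigr)^{1/3}
\le|G|^2\prod_{(p,s)}\rho(p,\tau(p,s)).
\]
The sum of the right-hand side over all patterns is the stated bound.
\end{proof}

\subsection{From groups to polynomials}\label{ssec:embed}

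As is classical (see, e.g., \cite{AC}), we turn a polynomial product into a
multidimensional convolution by cutting the exponents into digits. To avoid
carries, each digit may use only half of $\Z/m\Z$. In a quadratic cost,
this loses a factor $4$ per digit. That loss does not depend on $m$,
whereas each prime factor of $m$ brings its own saving in
Proposition~\ref{prop:group}.

Fix $k=48$. For a prime $p$ with $256<p<1024$, we have $\sigma_p<0.004$ and
\[
3\delta_p^{1/3}=\frac{3\,p^{2/3}(1+1/p)^{16}}{2^{16}}
<\frac{3\cdot102\cdot1.07}{65536}<0.005 .
\]
Therefore
\begin{equation}\label{eq:hundred}
\sigma_p+3\delta_p^{1/3}<1/100 .
\end{equation}
There are $172-54=118$ such primes. We split them into two fixed disjoint
sets $\Primes_1$ and $\Primes_2$ of $59$ primes each.

Let $\Primes$ be one of these sets, let $m$ be its product, and let
$q=(m+1)/2$. Given $n\ge2$, let $K\ge1$ be minimal such that
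$n'=q^{48K}\ge n$. Then $K=\bigO{\log n}$ and $n'\le q^{48}n=\bigO{n}$.

\begin{lemma}\label{lem:poly}
The form $m^{48K}\Mul_n$ has a nested formula over $\Z[\zeta]$ of weight at
most $(n')^{2-1/96}$.
\end{lemma}
\begin{proof}
Let $G=(\Z/m\Z)^{48K}$. Represent the coordinates $x_0,x_1,\dots$ of
$x\in G$ by integers in $[0,m-1]$, and set $\nu(x)=\sum_dx_dq^d$. Call $x$
\emph{reduced} if all its coordinates are less than $q$. Then $\nu$ is a
bijection from the reduced elements to $\{0,\dots,n'-1\}$. As
$2(q-1)=m-1$, reduced elements $x,y$ satisfy $\nu(x+y)=\nu(x)+\nu(y)$.

In the formula of Proposition~\ref{prop:group}, replace $a_x$ by
$a_{\nu(x)}$ if $x$ is reduced and $\nu(x)<n$, and by zero otherwise. Do
the same for $b$. Replace $c_z$ by $c_{\nu(-z)}$ if $\nu(-z)\le2n-2$, and
by zero otherwise. A term that becomes zero stays in its list, with
coefficient zero and a variable of index~$0$. This turns $\Conv_G$ into
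$\Mul_n$ and does not change the weight.

As $m<2q$, we have $|G|\le2^{48K}n'$. By~\eqref{eq:hundred} and the
inequality $100^{59}>2^{391}$, the weight is at most
\[
2^{96K}\,100^{-59K}\,(n')^2\le2^{-295K}(n')^2 .
\]
Finally $q<m<2^{590}$, so $n'\le2^{590\cdot48K}=(2^{295K})^{96}$.
\end{proof}

\subsection{Removing the roots of unity}

It remains to obtain integer coefficients and to remove the factor
$m^{48K}$. For the latter we combine two coprime multiples of the product,
as Cantor and Kaltofen do~\cite{CK}.

\begin{theorem}\label{thm:formula}
The forms $\Mul_n$ have an explicit family of nested formulae, with integer
coefficients, of weight $\bigO{n^{2-1/96}}$.
\end{theorem}
\begin{proof}
\emph{Integer coefficients.}
The ring $\Z[\zeta]$ has the $\Z$-basis $1,\zeta,\dots,\zeta^{\phi-1}$,
where $\phi=\varphi(m)$ is a constant. Let $\pi:\Z[\zeta]\to\Z$ be the
coordinate on $1$, and apply it to polynomials coefficient by coefficient.
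In each nest of Lemma~\ref{lem:poly}, write
$\ell_i=\sum_e\zeta^e\ell_i^{(e)}$ and
$u_{ij}=\sum_f\zeta^fu_{ij}^{(f)}$, where $0\le e,f<\phi$ and the new forms
have integer coefficients. The image of the nest under $\pi$ is
\[
\sum_{(i,e)}\ell_i^{(e)}\sum_{(j,f)}u_{ij}^{(f)}\,
\pi\bigl(\zeta^{e+f}v_{ij}\bigr).
\]
This is a nest of the same kind over $\Z$. We keep its zero terms, so each
linear form has the same length as the one it comes from. The weight is
multiplied by at most $\phi^2$. Since $\pi$ fixes $m^{48K}\Mul_n$, we get
an integer formula for this form, of weight $\bigO{n^{2-1/96}}$.

\emph{Removing the factor.}
Doing so for $\Primes_1$ and $\Primes_2$ gives formulae for
$\kappa_1\Mul_n$ and $\kappa_2\Mul_n$, where $\kappa_1,\kappa_2$ are
coprime integers of $\bigO{\log n}$ bits. The extended Euclidean algorithm
gives integers $s_1,s_2$ of $\bigO{\log n}$ bits with
$s_1\kappa_1+s_2\kappa_2=1$, using $\bigO{1}$ pointers and $\bigO{\log n}$
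instructions. We multiply the outer forms of the two formulae by $s_1$ and
$s_2$ respectively, and add the results.

\emph{Explicitness.}
The twelve nests of Lemma~\ref{lem:block}, for each of the $118$ primes, do
not depend on $n$. They are fixed tables of the program, together with
their weights. Consider one of the two sets of primes. A pattern $\tau$ is
a word of length $59K=\bigO{\log n}$ over four letters. Each $w_o(\tau)$ is
a product of $59K$ table entries, so the kind of nest chosen for $\tau$ is
found with $\bigO{1}$ pointers in time $\bigO{\log n}$.

By~\eqref{eq:tensor}, the set $I$, each set $J_i$, and each list of terms
of this nest is a Cartesian product of $59K$ non-empty lists from the
tables. The indices $e$ and $f$ add one factor of size $\phi$. An element
of such a product is a word of length $\bigO{\log n}$ over a fixed
alphabet. It fits in $\bigO{1}$ pointers, and a mixed-radix counter finds
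its successor in time $\bigO{\log n}$.

The coefficient of a term, before its conversion to an integer, is a
product of $59K$ elements of a fixed finite subset of $\Z[\zeta]$. Each of
these acts on the $\phi$ coordinates as a fixed integer matrix. The
coordinates of all partial products thus have $\bigO{\log n}$ bits. The
final integer coefficient is then obtained with $\bigO{1}$ pointers in time
$\bigO{\log n}$. The variable of the term is given by $59K$ table entries.
Chinese remaindering recovers its coordinates in $\Z/m\Z$, in constant time
each. The tests and the evaluation of $\nu$ in Lemma~\ref{lem:poly} then
take time $\bigO{\log n}$.
\end{proof}

\begin{theorem}\label{thm:main}
Over every ring $\D$, there is a deterministic blind algorithm that
computes $C\pe AB$, for $A,B\in\D[X]$ of size $n$, with three algebraic
registers and $\bigO{1}$ pointer registers. It runs in time
$\bigO{n^{2-1/96}\log n}$, hence in time $\bigO{n^{1.99}}$. The program
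depends neither on $\D$ nor on $n$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:nest} on the formulae of Theorem~\ref{thm:formula}
and apply Theorem~\ref{thm:eval}.
\end{proof}

\begin{remark}
The parameters were chosen to keep the estimates short, and the exponent
has not been optimized. The tables are indexed by groups of order larger
than $256^{48}$, so the result is purely asymptotic.
\end{remark}

Table~\ref{tab:compare} compares Theorem~\ref{thm:main} with earlier
algorithms. It counts all the ring cells that are both written and read,
wherever they are located.

\begin{table}[ht]\centering\small
\caption{Read-write memory used to multiply polynomials of size $n$.}
\label{tab:compare}
\begin{tabular}{lcccc}
\toprule
Algorithm & Time & Read-write cells & Inputs & Output\\
\midrule
Schoolbook & $\bigO{n^2}$ & $2$ & read-only & updates only\\
\cite{GGR} with \cite{CK} & $\bigO{n\log n\log\log n}$ & $\Theta(n)$
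  & read-only & read-write\\
\cite{DG}, Karatsuba & $\bigO{n^{\log_23}}$ & $\Theta(n)$
  & restored & read-write\\
\cite{DG}, with roots of unity & $\bigO{n\log n}$ & $\Theta(n)$
  & restored & read-write\\
Theorem~\ref{thm:main} & $\bigO{n^{1.99}}$ & $3$
  & read-only & updates only\\
\bottomrule
\end{tabular}
\end{table}

\section{Convolutions, Toeplitz products and counting}\label{sec:appl}

\subsection{Other blind accumulations}

The short products, convolutions and Toeplitz products studied
in~\cite{DG} inherit the same bound.

\begin{corollary}
Let $\D$ be a commutative ring and $f\in\D$. The following operations have
blind algorithms with $\bigO{1}$ registers of both kinds and time
$\bigO{n^{1.99}}$:
\begin{enumerate}
\item $C\pe AB\bmod(X^n-f)$, for $A$ and $B$ of size $n$, which includes
  the short product;
\item $\vec y\pe M\vec x$, for an $n\times n$ Toeplitz matrix $M$ given by
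  its $2n-1$ defining entries.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first operation, replace each update $c_z\pe r$ with $z\ge n$ by
$c_{z-n}\pe fr$. For the second, let $M_{ij}=t_{i-j+n-1}$ with
$0\le i,j<n$. Setting $c_z=t_z$ and $b_j=x_{n-1-j}$, the coefficient of
$a_i$ in $\Mul_n$ is $(M\vec x)_i$. Nested formulae are preserved by
permuting the three arrays, so Algorithm~\ref{alg:nest} applies with $a$ as
the output.
\end{proof}

Blocking the schoolbook method gives time $n^2/s$ with $\bigO{s}$
registers, up to logarithmic factors. The next bound improves on it by a
polynomial factor whenever $s\le n^{1-\gamma}$ for a fixed $\gamma>0$.

\begin{corollary}
Over every ring and for $2\le s\le n$, the product of two polynomials of
size $n$ can be accumulated blindly with $\bigO{s}$ registers of both
kinds, in time $\bigO{(n/s)^{1.99}\,s\log^2s}$.
\end{corollary}
\begin{proof}
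Cut the inputs into $\lceil n/s\rceil$ blocks of size $s$, and apply
Theorem~\ref{thm:main} over the ring $\D[X]$. Each of the three registers
holds a polynomial of size at most $2s-1$. Only polynomials of size $s$ are
multiplied. The algorithm of~\cite{CK} does so over any ring, in time
$\bigO{s\log^2s}$ and linear space. An update of the $z$th output is added
to $C$ at offset $zs$. Contributions beyond degree $2n-2$ sum to zero and
are skipped.
\end{proof}

\subsection{Counting in logarithmic space}

When the third array is also an input, the result is a single number and
the permissions on the output play no role.

\begin{corollary}\label{cor:count}
Let $E_1,E_2,E_3\subseteq\{0,\dots,n-1\}$ be given as read-only bit vectors
with random access. The number of $(x,y,z)\in E_1\times E_2\times E_3$ with
$x+y=z$ can be computed deterministically in time $\bigO{n^{1.99}}$, with
$\bigO{\log n}$ bits of work space. The same holds for $x+y=2z$, and thus
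for counting three-term arithmetic progressions.
\end{corollary}
\begin{proof}
Run the algorithm of Theorem~\ref{thm:main} over $\Z$ on the bit vectors of
$E_1$ and $E_2$, with one additional counter. Replace an update $c_z\pe r$
by the addition of $r$ to the counter if $z\in E_3$, and ignore it
otherwise. For the second equation, test instead whether $z$ is even and
$z/2\in E_3$. The formula has polynomially many terms, with polynomially
bounded coefficients, so all values have $\bigO{\log n}$ bits.
\end{proof}

\subsection{Depth-two circuits}

A depth-two circuit with arbitrary gates has one middle layer and one
output layer. Each gate computes any function of its predecessors, and the
cost is the number of wires. Over $\F_2$, cyclic convolution requires
$\Omega(n^{3/2})$ wires~\cite{Che}, and for matrix multiplication the
schoolbook bound $\Theta(n^3)$ is optimal~\cite{Juk}. For convolution the
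schoolbook bound is not optimal.

\begin{corollary}\label{cor:depth}
Over every ring, and in particular over $\F_2$, polynomial multiplication
and cyclic convolution in size $n$ have depth-two circuits with arbitrary
gates and $\bigO{n^{2-1/96}}$ wires, each carrying one ring element. All
gates compute polynomials of degree at most two.
\end{corollary}
\begin{proof}
Consider a nest of weight $w$ from Theorem~\ref{thm:formula}. For an
$a$-nest or a $b$-nest, create one middle gate for each $\ell_i$ and one
for each $u_{ij}$. For each term $\lambda c_z$ of $v_{ij}$, connect these
two gates to the output $z$. This takes at most $4w$ wires. For a $c$-nest,
create for each $i$ one middle gate that computes $\sum_ju_{ij}v_{ij}$.
Connect it to the outputs that occur in $\ell_i$. This takes at most $3w$
wires. Each output gate sums its contributions from all the nests. For the
cyclic convolution, first replace $c_z$ by $c_{z\bmod n}$ in the formula.
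\end{proof}

\section{Lower bounds for blind accumulation}\label{sec:lower}

We now show that Theorem~\ref{thm:main} has no analogue for matrices. In
this section $\F$ is an infinite field and the model is extended. A
\emph{blind algebraic algorithm} is a deterministic blind algorithm that
may also use arbitrary constants of $\F$, divide by non-zero values, and
branch on whether an algebraic register is zero. It has $S$ algebraic
registers and any number of pointers.

Fix the input size, and an algorithm that accumulates a bilinear map
$(f_z)_z$ correctly on all inputs, within some finite time bound. Run it
over the field $\F(a,b)$, with indeterminates as inputs. Any finite initial
part of this \emph{generic run} involves finitely many rational functions.
Call a point \emph{regular} if all of them are defined there, and the
non-zero ones do not vanish there. Regular points are Zariski dense, since
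$\F$ is infinite, and the run on such a point follows the same
instructions. Hence the generic run never divides by zero, halts within the
time bound, and coincides with the run on some actual input. By density,
its updates of $c_z$ sum to $f_z$ in $\F(a,b)$.

Let $X$ and $Y$ be sets of positions in $a$ and $b$ respectively. Set to
zero the variables outside $X$ and $Y$, and let $d(X,Y)$ be the dimension
of the span of the resulting forms $f_z$. The next proof uses truncated
expansions at a point, as in Strassen's elimination of
divisions~\cite{Str}.

\begin{lemma}\label{lem:loads}
The generic run makes at least $d(X,Y)/S$ loads from the positions in $X$
and $Y$.
\end{lemma}
\begin{proof}
Let $Q$ be the quotient of $\F[\alpha_x,\beta_y:x\in X,\ y\in Y]$ by all
the products $\alpha_x\alpha_{x'}$ and $\beta_y\beta_{y'}$, squares
included. An element of $Q$ is the sum of a constant, an $\alpha$-part, a
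$\beta$-part and a bilinear part. It is a unit if its constant is non-zero.
Fix a point $(a^0,b^0)$ that is regular for the whole run. Substitute
$a^0_x+\alpha_x$ for $a_x$ if $x\in X$, and $a^0_x$ otherwise. Do likewise
for $b$. This maps the run to a valid computation in $Q$.

Let $\mathcal A_t$ and $\mathcal B_t$ be the spans of the $\alpha$-parts
and of the $\beta$-parts of the registers after $t$ steps. Both have
dimension at most $S$. Let $\mathcal E_t$ be the span of all the products
$gh$ with $g\in\mathcal A_{t'}$ and $h\in\mathcal B_{t'}$, for a common
$t'\le t$. Then
\[
Q_t=\F\oplus\mathcal A_t\oplus\mathcal B_t\oplus\mathcal E_t
\]
is a subalgebra of $Q$. It contains the inverse of each of its elements
with non-zero constant, since that inverse is a finite geometric series.

We show by induction that the bilinear parts of the registers after $t$
steps lie in $\mathcal E_t$, so that all the registers lie in $Q_t$.
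Initially they are zero. Suppose first that the next step is not a load
from $X$ or $Y$. Its result, if any, lies in $Q_t$. Thus
$\mathcal A_{t+1}\subseteq\mathcal A_t$,
$\mathcal B_{t+1}\subseteq\mathcal B_t$ and
$\mathcal E_{t+1}=\mathcal E_t$, and the claim persists. Suppose next that
it loads $a_x$ with $x\in X$. The new value has no bilinear part, so the
claim persists again. Here
$\mathcal A_{t+1}\subseteq\mathcal A_t+\F\alpha_x$ and
$\mathcal B_{t+1}\subseteq\mathcal B_t$. Therefore
$\mathcal E_{t+1}\subseteq\mathcal E_t+\alpha_x\mathcal B_t$, and the
dimension grows by at most $S$. A load from $Y$ is symmetric.

Each $f_z$ is a sum of register values, so its bilinear part lies in the
final space $\mathcal E_t$. That bilinear part is the restriction of $f_z$
to $X$ and $Y$. The final dimension is thus at least $d(X,Y)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Over an infinite field, a blind algebraic algorithm with $S$ algebraic
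registers makes, in the worst case, at least
\begin{enumerate}
\item $n^3/S$ loads to accumulate the product of two $n\times n$ matrices;
\item $\lfloor\sqrt n\rfloor^3/S$ loads to accumulate the product of two
  polynomials of size $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
For matrices, let $X_j$ be the $j$th column of $A$ and $Y_j$ the $j$th row
of $B$. The restricted outputs are $n^2$ distinct monomials, so
$d(X_j,Y_j)=n^2$ for each of the $n$ values of $j$.

For polynomials, let $h=\lfloor\sqrt n\rfloor$. For $0\le j<h$, let
$X_j=\{jh+i:0\le i<h\}$ and $Y_j=\{j+ih:0\le i<h\}$. The $h^2$ sums of an
element of $X_j$ and an element of $Y_j$ are distinct, so
$d(X_j,Y_j)=h^2$.

In both cases the sets $X_j$ are pairwise disjoint, and so are the sets
$Y_j$. The bounds of Lemma~\ref{lem:loads} all concern the same run, and
can therefore be added.
\end{proof}

\section{Conclusion}

Polynomials can be multiplied in truly subquadratic time without storing
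more than three ring elements, provided that values may be added to the
output. Over infinite fields, matrices cannot be multiplied algebraically
in truly subcubic time under the same permissions, even with $n^{o(1)}$
registers. Fast in-place matrix products, such as those of~\cite{DG},
therefore have to borrow memory. For polynomials, borrowing is not needed
to go below the exponent $2$, but it is needed to go below $3/2$.

Over infinite fields, the best exponent of blind polynomial multiplication
with a constant number of registers lies between $3/2$ and $2-1/96$. We do
not know its value, nor whether a subquadratic algorithm with moderate
constants exists. For matrices, a gap remains between our bound $n^3/S$ and
the $\bigO{n^3/\sqrt S}$ loads of the blocked schoolbook method. Finally,
our construction treats a single product. It would be interesting to know
what can be achieved blindly for power series division and for the
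Euclidean remainder.

\end{document}
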